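# Inclusions in general spaces: Hoelder stable solution schemes and the Nagata dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a closed multifunction from a normed space to a complete metric space. Kummer characterized calmness and the Aubin property of $S$ with exponent $q>0$ by descent steps that lead from one starting point to one nearby solution. We show that, near the reference point, the same steps yield solutions which also depend stably on the data. First, data that arrive one after another can be solved for without look-ahead, so that at every scale the solutions oscillate no more often than the data. Second, on a data set of finite Nagata dimension $k-1$ there are $k$ solution functions such that on each subset one of them satisfies the Hoelder estimate. For the Aubin property with $0<q<1$ and a fixed starting point, $k$ is optimal in the worst case over $S$, for every parameter set in every normed space. For a ball of parameters in $\mathbb R^m$, the optimal number is $m+1$ for all $0<q\le1$.

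**Key words.** Generalized equations, Hoelder stability, iteration schemes, calmness, Aubin property, selections, Nagata dimension.

**Mathematics Subject Classification 2020.** 49J53, 90C31, 54C65, 54F45.

## 1 Introduction

We consider the generalized equation
$$p\in F(x),\qquad F:X\rightrightarrows P\ \text{ with closed graph},\tag{1.1}$$
where $X$ is a complete metric space and $P$ a real normed space. Its solution map $S=F^{-1}$ is studied near a point $(\bar p,\bar x)\in\operatorname{gph}S$.

By Kummer's theorem [13, Thm. 4.6], calmness and the Aubin property with exponent $q$ hold exactly if certain descent steps are possible. Given a starting point $(p,x)\in\operatorname{gph}S$ and a target $\pi$, these steps converge to some
$$\xi\in S(\pi)\quad\text{with}\quad d(\xi,x)\le L\|p-\pi\|^q.\tag{1.2}$$
The approach was extended by Klatte, Kruger and Kummer [11]. Slope and coderivative criteria for the same properties can be found in [4, 9, 12].

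Estimate (1.2) compares one solution with one starting point. Two runs with almost equal data may still end far apart. Restarting from the previous solution gives only the bound $L\sum_n\|\pi_{n+1}-\pi_n\|^q$ for a moving target, and the solutions may drift out of the region where the hypotheses hold. Nor can one ask for a single Hoelder solution function: the complex equation $x^2=\pi$ has the Aubin property with $q=\frac12$, but no continuous solution near $0$.

Known selection theorems need further structure.

- Convex values are assumed in Dontchev's local selection theorem [5]. They are also assumed by Fefferman and Shvartsman [7], who use the Nagata dimension.
- For one real parameter and nonconvex values, continuous selections may fail to exist [2]. Bailleul, Brault and Coutin [1] obtain selections of finite $s$-variation, $s>1/q$, for compact values in $\mathbb R^n$.
- İlter, Duru, Kitover and Orhon [8] relate the existence of a single Hoelder selection over a set of real parameters to uniform disconnectedness, that is, to Nagata dimension zero.

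We keep Kummer's hypotheses and strengthen his conclusion in two ways (Theorem 3.4). In both, (1.2) is retained with a larger constant.

1. *Moving data.* Starting points and targets may change arbitrarily often. A rule without look-ahead produces solutions whose oscillation counts are dominated by those of the data, at all scales at once. No constant depends on a dimension or on the number of changes.
2. *Finitely many solution functions.* On a data set of Nagata dimension $k-1$, there are $k$ solution functions such that on every subset one of them obeys the Hoelder estimate.

We then determine how many functions are needed when only the target varies, in a set $V$. For $0<q<1$ the worst case over $S$ is exactly $\dim_NV+1$ (Theorem 4.2). For $q=1$ and compact $V$ it is at least $\dim V+1$ (Theorem 4.3), which settles the case of balls.

The following tools are taken from elsewhere. The descent steps and their summation are from [13]. Describing a point by a fast convergent sequence is standard in computable analysis [15], and choosing solutions from coarse to fine scales occurs in [1]. Lemma 3.2 is a variant of the hierarchical coverings of Lang and Schlichenmaier [14]; in $\mathbb R^m$ it corresponds to $m+1$ shifted dyadic grids [3]. The test mapping of Sect. 4 follows the idea of representing a space as a quotient of a tree [10].

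Sect. 2 contains the definitions and the basic lemma, Sect. 3 the characterization, and Sect. 4 the lower bounds.

**Notations.** $B(x,\varepsilon)$ is the closed ball and $B(M,\varepsilon)=\bigcup_{x\in M}B(x,\varepsilon)$. An *$s$-chain* is a finite sequence whose consecutive points have distance at most $s$. The *$s$-components* of a set are the classes of points that can be joined by $s$-chains within it. The topological dimension is denoted by $\dim$.

## 2 Hoelder type stability and the basic lemma

Throughout,
$$X\text{ is complete},\quad P\text{ is normed},\quad S:P\rightrightarrows X\text{ is closed},\quad(\bar p,\bar x)\in\operatorname{gph}S,\quad q>0.\tag{2.1}$$
The set $\Pi$ of targets is either $P$ or $\{\bar p\}$.

### 2.1 Stability properties and descent steps

**Definition 1.** Suppose there are $\varepsilon,\delta,L>0$ such that $S(\pi)\cap B(x,L\|p-\pi\|^q)\ne\emptyset$ whenever
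$$(p,x)\in\operatorname{gph}S\cap[B(\bar p,\delta)\times B(\bar x,\varepsilon)],\qquad\pi\in\Pi\cap B(\bar p,\delta).\tag{2.2}$$
Then $S$ has the *Aubin property* $[q]$ at $(\bar p,\bar x)$ if $\Pi=P$, and is *calm* $[q]$ there if $\Pi=\{\bar p\}$. ◇

Kummer's *descent condition* [13, (4.1)] asks for $\lambda\in(0,1)$ and $\varepsilon,\delta>0$ such that, for all $p,x,\pi$ as in (2.2), some $(p',x')\in\operatorname{gph}S$ satisfies
$$\lambda\,d(x',x)\le\|p-\pi\|^q,\qquad\|p'-\pi\|\le(1-\lambda)\|p-\pi\|.\tag{2.3}$$
His procedure S2 repeats this step with a fixed target.

### 2.2 Dependence on the data

The *data* of a run are a triple $w=(p,x,\pi)$ with $(p,x)\in\operatorname{gph}S$ and $\pi\in\Pi$. Put
$$\varrho(w,w')=\max\{d(x,x'),\ \|p-p'\|^q,\ \|\pi-\pi'\|^q\},\qquad\bar w=(\bar p,\bar x,\bar p).$$
Then $\varrho^{\min\{1,1/q\}}$ is a metric. Distances and diameters of data always refer to $\varrho$. Let $W(r)$ be the set of data with $\varrho(w,\bar w)\le r^q$.

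**Definition 2.** For $u>0$, the *oscillation count* $N(y_1,\dots,y_n;u)$ is the largest number of index pairs $s_1<t_1\le s_2<t_2\le\dots$ such that $y_{s_l}$ and $y_{t_l}$ have distance greater than $u$ for every $l$. ◇

**Definition 3.** Functions $\xi_1,\dots,\xi_k:Z\to X$ on a set $Z$ of data form a *stable family* if, for some $C$,
$$\min_i\ \operatorname{diam}\xi_i(A)\le C\operatorname{diam}A\qquad\text{for all nonempty bounded }A\subset Z.\tag{2.4}$$
For functions on a set $V\subset P$ of targets, the requirement is
$$\min_i\ \operatorname{diam}\xi_i(A)\le C(\operatorname{diam}A)^q\qquad\text{for all nonempty bounded }A\subset V,\tag{2.5}$$
with $\operatorname{diam}A$ measured in the norm. ◇

For $k=1$, (2.5) is Hoelder continuity.

**Definition 4.** The *Nagata dimension* satisfies $\dim_NZ\le k-1$ if there is $c\ge1$ such that, for every $s>0$, one can write $Z=Z_1\cup\dots\cup Z_k$ where each $s$-chain in each $Z_i$ has diameter at most $cs$. ◇

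This is one of the equivalent definitions in [14, Sect. 2]. It is unchanged if the distance is replaced by a positive power of itself, and it is monotone under inclusion. We use two facts from [14]: an $m$-dimensional normed space has $\dim_N=m$, and $\dim_N(Y\times Y')\le\dim_NY+\dim_NY'$.

### 2.3 The basic statement

**Motivation.** We give the data to the scheme gradually, with an accuracy that matches the current residual. Two runs then coincide as long as they have received the same information. What happens afterwards moves $x$ only a little.

Assume the descent condition. For each triple in (2.2), fix one point $(p',x')$ satisfying (2.3). Put
$$\theta=1-\lambda,\qquad L=\frac1{\lambda(1-\theta^q)}>1,\qquad K=\frac{2\cdot7^qL}{1-2^{-q}}.$$
Choose $r>0$ with $8r\le\delta$ and $Kr^q\le2\varepsilon$. Write $r_j=2^{-j}r$ and $W=W(r)$.

Fix $\nu$ with $\theta^\nu\le\frac14$. Let $T(z,\pi)$ be the result of $\nu$ of the chosen steps from $z=(p,x)\in\operatorname{gph}S$ with target $\pi\in\Pi$. After $l$ steps the residual is at most $\theta^l\|p-\pi\|$, and $x$ has moved by at most $\lambda^{-1}\sum_{i<l}\theta^{iq}\|p-\pi\|^q$. Hence, if
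$$\|p-\pi\|+\|\pi-\bar p\|\le\delta,\qquad d(x,\bar x)+L\|p-\pi\|^q\le\varepsilon,\tag{2.6}$$
then all steps are defined, and $(p',x')=T(z,\pi)$ satisfies
$$\|p'-\pi\|\le\tfrac14\|p-\pi\|,\qquad d(x',x)\le L\|p-\pi\|^q.\tag{2.7}$$

A *name* of $w=(p,x,\pi)\in W$ is a sequence $w^j=(p^j,x^j,\pi^j)\in W$, $j\ge0$, with
$$w^0=\bar w,\qquad\varrho(w^j,w^{j+1})\le r_j^q,\qquad w^j\to w.\tag{2.8}$$
Summing in each component gives
$$\|p^j-p\|\le2r_j,\qquad\|\pi^j-\pi\|\le2r_j,\qquad d(x^j,x)\le\frac{r_j^q}{1-2^{-q}}.\tag{2.9}$$

**Procedure S4.** Given a name, define $z_j=(\hat p_j,\hat x_j)$ for $j=0,1,\dots$ by
$$z_j=\begin{cases}(p^j,x^j)&\text{if }\|p^l-\pi^l\|\le6r_l\text{ for all }l\le j,\\ T(z_{j-1},\pi^j)&\text{otherwise.}\end{cases}$$

**Lemma 2.1.** *Assume (2.1) and the descent condition. For every name of $w=(p,x,\pi)\in W$, procedure S4 is well defined and has these properties.*

*(i) The points $\hat x_j$ converge to some $\xi\in S(\pi)$, with $\|\hat p_j-\pi\|\le8r_j$ and $d(\hat x_j,\xi)\le\frac12Kr_j^q$.*

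*(ii) $d(\xi,x)\le K\|p-\pi\|^q$.*

*(iii) If two names, of possibly different data, agree up to index $j$, their limits satisfy $d(\xi,\xi')\le Kr_j^q$.* ◇

*Proof.* Let $J\in\{0,1,\dots,\infty\}$ be the supremum of the indices at which the first case of S4 applies. We show by induction that $z_j\in\operatorname{gph}S$ is defined and that
$$\|\hat p_j-\pi^j\|\le6r_j,\qquad d(\hat x_j,\hat x_{j-1})\le L(7r_{j-1})^q,\tag{2.10}$$
the second inequality being for $j\ge1$. For $j\le J$ this follows from the definition of S4, from (2.8) and from $L>1$.

Let $j>J$. Then $\|\hat p_{j-1}-\pi^j\|\le7r_{j-1}$ and $\|\pi^j-\bar p\|\le r$. Moreover,
$$d(\hat x_{j-1},\bar x)+L(7r_{j-1})^q\le\sum_{l\ge0}L(7r_l)^q=\tfrac12Kr^q\le\varepsilon.$$
So (2.6) holds for $(z_{j-1},\pi^j)$. Since $\frac74r_{j-1}\le6r_j$, (2.7) gives (2.10).

(i) By (2.10) and completeness, $\hat x_j$ converges to some $\xi$, and
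$$d(\hat x_j,\xi)\le\sum_{l\ge j}L(7r_l)^q=\tfrac12Kr_j^q.$$
By (2.9) and (2.10), $\|\hat p_j-\pi\|\le8r_j$. As $S$ is closed, $\xi\in S(\pi)$.

(ii) If $J=\infty$, then $\xi=x$. Otherwise $\|p^{J+1}-\pi^{J+1}\|>6r_{J+1}$, and (2.9) yields $\|p-\pi\|>2r_{J+1}=r_J$. Since $\hat x_J=x^J$,
$$d(\xi,x)\le\tfrac12Kr_J^q+\frac{r_J^q}{1-2^{-q}}\le Kr_J^q\le K\|p-\pi\|^q.$$

(iii) The point $z_j$ depends only on $w^0,\dots,w^j$. Apply (i) to both names. □

## 3 Consequences of Lemma 2.1

It remains to choose names so that nearby data share a long initial part. In Sects. 3.1 and 3.2 we keep the assumptions and constants of Lemma 2.1.

### 3.1 Moving data

Let $w_n=(p_n,x_n,\pi_n)\in W$, $n=1,2,\dots$, arrive one at a time. We maintain a name $(w^j)$ of the current data which is eventually constant.

**Update rule.** At time $1$ take the name $(\bar w,w_1,w_1,\dots)$. At time $n\ge2$, keep the name if $w_n=w_{n-1}$. Otherwise let $j(n)$ be the least integer $\ge1$ such that the old name satisfies
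$$\varrho(w_n,w^j)>r_j^q\qquad\text{for all }j\ge j(n),\tag{3.1}$$
and replace $w^j$ by $w_n$ for all $j\ge j(n)$. Let $\xi_n$ be the limit of S4 for the name at time $n$.

Thus an entry is replaced only if it and all finer entries are out of date.

**Proposition 3.1.** *The rule is well defined, and $\xi_n$ depends only on $w_1,\dots,w_n$. Moreover $\xi_n\in S(\pi_n)$, $d(\xi_n,x_n)\le K\|p_n-\pi_n\|^q$, and*
$$N(\xi_1,\dots,\xi_n;\,2^qKu)\le N(w_1,\dots,w_n;\,u)\qquad\text{for all }n\text{ and all }u>0.\quad◇\tag{3.2}$$

*Proof.* Let $w_n\ne w_{n-1}$. The old name is eventually equal to $w_{n-1}$, so $j(n)$ exists. For the new sequence, the inequality in (2.8) needs checking only at $j=j(n)-1$. If $j(n)=1$, it holds because $w_n\in W$. If $j(n)>1$, it holds by minimality of $j(n)$. So we obtain an eventually constant name of $w_n$, and Lemma 2.1 gives everything except (3.2).

Fix $n$ and $j\ge1$. Let $n_1<\dots<n_b$ be the times in $\{2,\dots,n\}$ at which entry $j$ is replaced, and put $n_0=1$. Just before time $n_l$ this entry equals $w_{n_{l-1}}$. By (3.1), $\varrho(w_{n_l},w_{n_{l-1}})>r_j^q$. Hence $b\le N(w_1,\dots,w_n;r_j^q)$.

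Whenever an entry of index at most $j$ is replaced, so is entry $j$. Therefore, if $(s,t]$ contains no $n_l$, the names at times $s$ and $t$ agree up to index $j$. Then $d(\xi_s,\xi_t)\le Kr_j^q$ by Lemma 2.1(iii). This proves
$$N(\xi_1,\dots,\xi_n;Kr_j^q)\le N(w_1,\dots,w_n;r_j^q).\tag{3.3}$$
For $j=0$ the left side is zero, since all names begin with $\bar w$. This also gives (3.2) for $u>r^q$. For $u\le r^q$, apply (3.3) with $j$ such that $u\le r_j^q<2^qu$. □

In particular, the solutions do not drift:
$$\operatorname{diam}\{\xi_1,\dots,\xi_n\}\le2^qK\operatorname{diam}\{w_1,\dots,w_n\}.$$
If the starting point is fixed and $\sum_n\|\pi_{n+1}-\pi_n\|\le\ell$, they make at most $2\ell(K/u)^{1/q}$ oscillations larger than $u$, however finely the path of targets is sampled.

### 3.2 Finitely many solution functions

The next lemma is essentially contained in [14, Sect. 4]. We prove it in the form needed here.

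**Lemma 3.2.** *Let the distance on $Z$ be a positive power of a metric, and let $\dim_NZ\le k-1$. Then there are $c'\ge1$ and partitions $\mathcal Q_i(s)$ of $Z$, for $1\le i\le k$ and $s>0$, such that:*

*(i) the members of $\mathcal Q_i(s)$ have diameter at most $s$;*

*(ii) $\mathcal Q_i(s)$ refines $\mathcal Q_i(s')$ if $s\le s'$;*

*(iii) each nonempty set of diameter at most $s/c'$ lies in a member of $\mathcal Q_i(s)$ for some $i$.* ◇

*Proof.* The assertion is invariant under powers of the distance, so we may assume it is a metric $\mu$. Take $c$ from Definition 4 and put $s_l=(4c+4)^{-l}$, $l\in\mathbb Z$. Let $Z=\bigcup_iZ_i^l$ be the decomposition for $s_l$.

An *$i$-block of level $l$* is a set $B(U,s_l/4)\subset Z$, where $U$ is an $s_l$-component of $Z_i^l$. It has diameter at most $(c+\frac12)s_l$. Points in different $i$-blocks of level $l$ are more than $s_l/2$ apart.

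Fix $i$. Call a pair of points in a common $i$-block of level $l$ a *link* of level $l$. Write $z\sim_lz'$ if $z=z'$, or if $z$ and $z'$ are joined by a finite sequence of links of levels $\ge l$. We claim that
$$z\sim_lz'\quad\Longrightarrow\quad\mu(z,z')\le(c+1)s_l.\tag{3.4}$$
We argue for all $l$ at once, by induction on the difference between the highest level used and $l$. Deleting the links of level $l$ splits the sequence into sections, which are single points if that difference is zero. By induction, the ends of each section are at most $(c+1)s_{l+1}=s_l/4$ apart. So all links of level $l$ lie in one block. Hence $\mu(z,z')\le(c+\frac12)s_l+2\cdot s_l/4$, which is (3.4).

Given $s$, let $l$ be the least integer with $(c+1)s_l\le s$. Let $\mathcal Q_i(s)$ consist of the classes of $\sim_l$. Then (i) and (ii) hold. With $c'=16(c+1)^2$ we have $s/c'<s_l/4$. A nonempty set of diameter at most $s/c'$ meets some $Z_i^l$, and so lies in an $i$-block of level $l$. This gives (iii). □

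**Proposition 3.3.** *Let $Z\subset W$ and $\dim_NZ\le k-1$. Then S4 yields a stable family $\xi_1,\dots,\xi_k$ on $Z$ with*
$$\xi_i(w)\in S(\pi),\qquad d(\xi_i(w),x)\le K\|p-\pi\|^q\qquad\text{for all }i\text{ and all }w=(p,x,\pi)\in Z.\quad◇\tag{3.5}$$

*Proof.* For each $i$ and $j\ge1$, choose a point in every member of $\mathcal Q_i(r_j^q)$. Define the $i$-th name of $w\in Z$ by $w^0=\bar w$ and by letting $w^j$ be the chosen point of the member containing $w$. Condition (2.8) follows from $Z\subset W$ and Lemma 3.2(i), (ii). Let $\xi_i(w)$ be the limit of S4 for this name. Then (3.5) holds by Lemma 2.1.

Let $A\subset Z$ have diameter $t>0$, and let $j\ge0$ be least with $r_{j+1}^q<c't$. If $j\ge1$, then $t\le r_j^q/c'$. By Lemma 3.2(ii), (iii), there is $i$ such that the $i$-th names of all points of $A$ agree up to index $j$. If $j=0$, this is true for every $i$. Lemma 2.1(iii) now gives
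$$\operatorname{diam}\xi_i(A)\le Kr_j^q\le2^qKc'\,t.\qquad□$$

### 3.3 Calmness and Aubin property $[q]$

**Theorem 3.4.** *Suppose (2.1), and let $\Pi=P$ or $\Pi=\{\bar p\}$. The following are equivalent.*

*(a) At $(\bar p,\bar x)$, $S$ has the Aubin property $[q]$ (if $\Pi=P$) or is calm $[q]$ (if $\Pi=\{\bar p\}$).*

*(b) The descent condition (2.3) holds for some $\lambda\in(0,1)$ and $\varepsilon,\delta>0$.*

*(c) There are $r,C>0$ and a rule assigning to every finite sequence $w_1,\dots,w_n$ in $W(r)$ a point $\xi_n\in S(\pi_n)$, such that*
$$d(\xi_n,x_n)\le C\|p_n-\pi_n\|^q,\qquad N(\xi_1,\dots,\xi_n;Cu)\le N(w_1,\dots,w_n;u)\quad\forall u>0.$$

*(d) There are $r,K>0$ such that every nonempty $Z\subset W(r)$ of finite Nagata dimension carries a stable family of $\dim_NZ+1$ functions satisfying (3.5).*

*Under (b), the solutions in (c) and (d) can be obtained as limits of S4, for any fixed choice of the steps (2.3), with the linear rate of Lemma 2.1(i).* ◇

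*Proof.* For (a)⇒(b), take $p'=\pi$ and $\lambda=\min\{\frac12,L^{-1}\}$, with $L$ and $x'$ from Definition 1. Propositions 3.1 and 3.3 give (b)⇒(c) and (b)⇒(d). Statement (c) for $n=1$ implies (a), and so does (d) for singletons $Z$. □

The equivalence (a)⇔(b) is Kummer's. His estimate (1.2) corresponds to sequences of length one in (c) and to singletons in (d).

**Corollary 3.5.** *Suppose (2.1) and the Aubin property $[q]$ at $(\bar p,\bar x)$. There are $r,K>0$ with the following property. For every $(p,x)\in\operatorname{gph}S\cap[B(\bar p,r)\times B(\bar x,r^q)]$ and every nonempty $V\subset B(\bar p,r)$ with $\dim_NV<\infty$, there are $\dim_NV+1$ selections $\xi_i$ of $S$ on $V$ which satisfy (2.5) and*
$$d(\xi_i(\pi),x)\le K\|p-\pi\|^q\qquad\forall\pi\in V.$$
*If $\dim P=m$, then $m+1$ selections suffice on all of $B(\bar p,r)$.* ◇

*Proof.* Apply (d) to $Z=\{(p,x)\}\times V$, on which $\varrho=\|\pi-\pi'\|^q$. □

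The starting point may vary as well. If $P=\mathbb R^m$ and $X=\mathbb R^n$, the product inequality for $\dim_N$ shows that (d) applies to $Z=W(r)$. It gives at most $2m+n+1$ functions under the Aubin property, and at most $m+n+1$ under calmness.

## 4 The least number of solution functions

In this section $0<q\le1$, and $P$ is any normed space.

### 4.1 A test mapping

Let $\Gamma$ be the set of finite nonempty words $\gamma=(v_1,\dots,v_n)$ with letters in $P\setminus\{0\}$. Write $v(\gamma)$ for the last letter. Let $X$ be the set of all empty, finite or infinite words with $\sum_l\|v_l\|^q<\infty$. We regard a word $x$ as the element of $\ell^1(\Gamma)$ given by
$$x_\gamma=\begin{cases}\|v(\gamma)\|^q&\text{if }\gamma\text{ is an initial part of }x,\\0&\text{otherwise,}\end{cases}$$
and use the $\ell^1$ distance $d$. Let $f(x)$ be the sum of the letters of $x$, taken in the completion of $P$. Put
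$$S_0(p)=\{x\in X\mid f(x)=p\},\qquad p\in P.$$

**Lemma 4.1.** *(i) $X$ is complete, and its nonempty connected subsets are singletons.*

*(ii) $S_0$ is closed, and $S_0(\pi)\cap B(x,2\|p-\pi\|^q)\neq\emptyset$ for all $(p,x)\in\operatorname{gph}S_0$ and $\pi\in P$.*

*(iii) If $x,y\in X$ are joined by an $h$-chain in $X$, where $h>0$, then $\|f(x)-f(y)\|\le h^{(1-q)/q}\,d(x,y)$.* ◇

*Proof.* (i) Each coordinate takes only two values on $X$, so it is constant on connected sets. It is also eventually constant along any sequence in $X$ that converges in $\ell^1(\Gamma)$. Hence the support of the limit contains the nonempty initial parts of its members, and of any two members one extends the other. So the limit is a word, and $X$ is closed in $\ell^1(\Gamma)$.

(ii) Let $\Delta=\{\gamma\mid x_\gamma\ne y_\gamma\}$. Then
$$\|f(x)-f(y)\|\le\sum_{\gamma\in\Delta}\|v(\gamma)\|,\qquad d(x,y)=\sum_{\gamma\in\Delta}\|v(\gamma)\|^q.\tag{4.1}$$
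Since $q\le1$, we get $\|f(x)-f(y)\|^q\le d(x,y)$. So $S_0$ is closed.

Let $f(x)=p\ne\pi$. Take a finite initial part $y$ of $x$ with $d(x,y)\le\frac12\|p-\pi\|^q$. Then $f(y)\in P$ and $0<\|\pi-f(y)\|^q\le\frac32\|p-\pi\|^q$. Appending the letter $\pi-f(y)$ to $y$ gives the required point.

(iii) Each coordinate $\gamma\in\Delta$ changes in some step of the chain, so $\|v(\gamma)\|^q\le h$. Thus $\|v(\gamma)\|\le h^{(1-q)/q}\|v(\gamma)\|^q$. Now use (4.1). □

By (ii), $S_0$ has the Aubin property $[q]$ at $(0,\text{empty word})$ with arbitrarily large $\varepsilon$ and $\delta$. So Corollary 3.5 applies to $S_0$ with arbitrarily large $r$.

### 4.2 The case $q<1$

**Theorem 4.2.** *Let $0<q<1$ and $\emptyset\ne V\subset P$. If selections $\xi_1,\dots,\xi_k$ of $S_0$ on $V$ satisfy (2.5), then $\dim_NV\le k-1$.*

*Hence, for bounded $V$, the least size of a stable family of selections of $S_0$ is exactly $\dim_NV+1$, and no finite family exists if $\dim_NV=\infty$.* ◇

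*Proof.* Put $M=\max\{1,2C^{1/q}\}$. Call $i$ *good for* $(\pi,t)$ if
$$d(\xi_i(\pi),\xi_i(\pi'))\le(Mt)^q\qquad\text{for all }\pi'\in V\cap B(\pi,t).$$
By (2.5), some $i$ is good for each $\pi\in V$ and $t>0$.

Since $q<1$, we can choose $\tau_k=1$ and then successively $\tau_{k-1},\dots,\tau_0\in(0,1)$ with
$$M\tau_a^{1-q}\le\tau_{a+1}/8\qquad(0\le a<k).\tag{4.2}$$
Given $s>0$, put $t_a=s\tau_a/\tau_0$. Then $t_0=s$, $t_a=\tau_at_k$ and $t_a\le t_{a+1}/8$.

For $0\le a<k$, let $V_{i,a}$ be the set of $\pi\in V$ such that $i$ is good for $(\pi,t_a)$ and also for $(\pi,t_b)$ with some $b\in\{a+1,\dots,k\}$. There are $k+1$ scales and only $k$ indices, so the sets $V_{i,a}$ cover $V$.

*Step 1: every $t_a$-chain in $V_{i,a}$ has diameter at most $t_{a+1}/8$.*

Let $\pi_0,\dots,\pi_n$ be such a chain, and let $i$ be good for $(\pi_0,t_b)$, where $b>a$. We show $\|\pi_l-\pi_0\|\le t_{a+1}/8$ by induction on $l$. If this holds for $l-1$, then
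$$\|\pi_l-\pi_0\|\le t_{a+1}/8+t_a\le t_b,$$
and so $d(\xi_i(\pi_l),\xi_i(\pi_0))\le(Mt_k)^q$. The points $\xi_i(\pi_0),\dots,\xi_i(\pi_l)$ form an $(Mt_a)^q$-chain. Lemma 4.1(iii) and (4.2) give
$$\|\pi_l-\pi_0\|\le(Mt_a)^{1-q}(Mt_k)^q=M\tau_a^{1-q}t_k\le t_{a+1}/8.$$
Applying this to all subchains proves Step 1.

*Step 2: every $s$-chain in $V_{i,0}\cup\dots\cup V_{i,a}$ has diameter at most $t_{a+1}/2$.*

For $a=0$ use Step 1. Let $a\ge1$ and assume the claim for $a-1$. Every section of the chain that avoids $V_{i,a}$ then has diameter at most $t_a/2$. This settles the case where the whole chain avoids $V_{i,a}$.

Otherwise, the successive points of the chain that lie in $V_{i,a}$ are at most $t_a/2+2s\le t_a$ apart. By Step 1 they form a set of diameter at most $t_{a+1}/8$. Every other point of the chain is within $t_a$ of this set. So the chain has diameter at most $t_{a+1}/8+2t_a\le t_{a+1}/2$.

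*Conclusion.* The $k$ sets $V_i=\bigcup_aV_{i,a}$ cover $V$, and their $s$-chains have diameter at most $t_k=s/\tau_0$. As $\tau_0$ does not depend on $s$, we obtain $\dim_NV\le k-1$. The matching upper bound is Corollary 3.5. □

### 4.3 A bound that includes $q=1$

For $q=1$, (4.2) cannot be arranged, and we use a topological argument instead. It rests on the following consequence of (2.5):
$$\text{at every }\pi\in V,\text{ at least one of the functions }\xi_i\text{ is continuous.}\tag{4.3}$$
Indeed, one index $i$ attains the minimum in (2.5) for infinitely many of the sets $V\cap B(\pi,1/n)$.

We need four classical facts about a compact metric space $Y$ [6, Thms. 1.4.5, 1.5.3, 1.5.13, 1.7.9]. A *separator* between disjoint closed sets $A,B$ is a closed set whose complement is the union of two disjoint open sets, one containing $A$ and the other $B$.

- (F1) If all nonempty connected subsets of $Y$ are singletons, then $\dim Y\le0$.
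- (F2) A countable union of closed subsets of dimension at most $n$ has dimension at most $n$.
- (F3) If $D\subset Y$ and $\dim D\le n$, where $n\ge0$, then any two disjoint closed sets have a separator $E$ with $\dim(E\cap D)\le n-1$.
- (F4) If any $k$ pairs of disjoint closed sets have separators with empty common intersection, then $\dim Y\le k-1$.

**Theorem 4.3.** *Let $0<q\le1$, and let $V\subset P$ be nonempty and compact. If selections $\xi_1,\dots,\xi_k$ of $S_0$ on $V$ satisfy (2.5), or merely (4.3), then $k\ge\dim V+1$.* ◇

*Proof.* Let $G_i$ be the set of continuity points of $\xi_i$. These are $G_\delta$ sets, and they cover $V$. Each $\xi_i$ is injective because $f\circ\xi_i$ is the identity. By Lemma 4.1(i), $G_i$ therefore contains no connected set with more than one point.

We show by induction on $k$ that a compact metric space $Y$ covered by $k$ such $G_\delta$ sets has $\dim Y\le k-1$. For $k=0$ the space is empty. Let $k\ge1$. The set $D=Y\setminus G_1$ is a countable union of compact sets, each covered by $G_2,\dots,G_k$. By induction and (F2), $\dim D\le k-2$.

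Take $k$ pairs of disjoint closed subsets of $Y$. Using (F3) $k-1$ times, we find separators for the first $k-1$ pairs whose intersection $Y'$ misses $D$. (For $k=1$, put $Y'=Y$.) Then $Y'$ is a compact subset of $G_1$, so $\dim Y'\le0$ by (F1). By (F3), the last pair has a separator missing $Y'$. Now (F4) gives $\dim Y\le k-1$. □

**Corollary 4.4.** *Let $0<q\le1$. If $\dim P=m$, then $m+1$ is the least $k$ such that every $S$ as in (2.1) with the Aubin property $[q]$ has a stable family of $k$ selections on some ball around $\bar p$. If $\dim P=\infty$, no finite $k$ has this property.* ◇

*Proof.* Use Corollary 3.5, and apply Theorem 4.3 to closed balls in finite-dimensional subspaces. □

So in infinite dimensions the memory used in Proposition 3.1 cannot, in general, be replaced by a finite stable family on a neighborhood.

### 4.4 Finite-dimensional solution spaces

For $q<1$, the number $m+1$ in Corollary 3.5 is needed already when $X=P=\mathbb R^m$.

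**Example.** Let $0<q<1$ and use the maximum norm. For $j\ge1$, put $\ell_j=2^{-j-2}$ and $\Omega_j=2^{-j}e_1+[0,\ell_j]^m$. Choose $\eta_j\in(0,\ell_j/2]$ so small that $a_j:=\eta_j^{q-1}$ satisfies $a_j\ell_j\ge j$. Define
$$g_j(y)=\operatorname{dist}(y,\eta_j^q\mathbb Z^m),\qquad S(\pi)=\{x\mid g_j(x-a_j\pi)\le\operatorname{dist}(\pi,\Omega_j)^q\ \ \forall j\}.$$
Then $S$ is closed and $0\in S(0)$. The $j$-th constraint is void for $\pi\notin B(\Omega_j,\eta_j)$. These sets are disjoint, so at most one constraint matters for each $\pi$.

*Aubin property.* Let $x\in S(p)$ and $t=\|p-\pi\|$. The function $g_j$ is 1-Lipschitz with values in $[0,\eta_j^q]$, and $\min\{a_jt,\eta_j^q\}\le t^q$. Hence
$$g_j(x-a_j\pi)\le\operatorname{dist}(\pi,\Omega_j)^q+2t^q.$$
For the one relevant $j$, move $x$ by at most $2t^q$ towards a nearest point of $a_j\pi+\eta_j^q\mathbb Z^m$. This gives a point of $S(\pi)$.

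*Lower bound.* Let $\xi_1,\dots,\xi_k$ be bounded selections on a ball around $0$ that satisfy (2.5). Fix $j$ so large that $\Omega_j$ lies in this ball and each range has diameter less than $j$. On $\Omega_j$, the function $\xi_i(\pi)-a_j\pi$ takes values in a lattice. Let $O_i$ be the relatively open subset of $\Omega_j$ where this function is locally constant. By (4.3), the sets $O_i$ cover $\Omega_j$.

The function is constant on each component of $O_i$. So each component has diameter less than $j/a_j\le\ell_j$, and none meets two opposite faces of $\Omega_j$. By Lebesgue's covering theorem [6, Sect. 1.8], any such open cover of an $m$-cube has a point lying in $m+1$ members. Thus $k\ge m+1$. ◇

**Remark 4.5.** For $q=1$, the optimal number is not determined here if $X$ is required to be finite-dimensional, or if $\dim V<\dim_NV$. We claim no optimality for the number of functions when the starting point varies, nor for the constant $K$. Like S2, procedure S4 presupposes that the steps (2.3) can be carried out. ◇
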